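# JOINT EFFICIENCY IN MULTIOBJECTIVE FRACTIONAL SYMMETRIC DUALITY AND THE RANK OF THE DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric dual programs of Ahmad and Sharma, with $k$ ratios as objectives, are studied with the weights left free in both programs. Consider the solutions that are locally weakly efficient for both programs and regular, in the sense of having definite Hessians of convex-concave type and gradients of maximal rank. Their values are shown to lie on countably many manifolds of dimension $\rho$, where $\rho$ is the maximal rank of the map formed by the quotients of the denominators. For any denominators and any solid closed convex cones of dimension at least $k-1$, suitable numerators attain this dimension. For smooth data the bound is extended to a class of rank deficient interior solutions. Self dual programs are constructed whose jointly efficient values fill a subspace of dimension $\rho$, and so need not be zero.

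*AMS Mathematics Subject Classification:* 90C29, 90C32, 90C46.

*Key words and phrases:* Multiobjective fractional programming, symmetric duality, self duality, joint efficiency, Hausdorff dimension.

## 1. Introduction

Symmetric duality goes back to Dorn [7] and Dantzig et al. [6]. Bazaraa and Goode [2] carried it over to cones, and Mond and Weir [14] found a pair suited to generalized convexity. Mond and Cottle [13] treated self duality, where a skew symmetric kernel forces the common optimal value to be zero. Weir and Mond [19] considered both topics for several objectives.

Fractional pairs were introduced by Chandra et al. [4], and multiobjective fractional pairs by Weir [18]; see also Yang et al. [20]. Ahmad and Sharma [1] gave such a pair over cones. In their strong and converse duality theorems the weight vector $\lambda$ is a variable of one program but is frozen in the other. They also stated that a joint weakly efficient solution of a self dual pair has value zero. Later papers, such as Kim et al. [11] and Dubey and Mishra [8], prove duality theorems for second order and nondifferentiable pairs.

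In a related line of work, Nieuwenhuis [15], Ferro [10], and Shi and Ling [16] compared the minimax and maximin sets of a vector-valued function. To our knowledge, neither line has addressed the following question. *If the weights are frozen in neither program, how many values can the jointly efficient solutions have?*

In this paper we show that, for regular solutions, the answer is governed by the denominators. Regularity consists of the definiteness and linear independence hypotheses of [1], with the convex-concave choice of signs and with a variant for interior points. Let $\rho$ be the maximal rank of $(g_1/g_k,\dots,g_{k-1}/g_k)$. From a criterion for local weak efficiency (Theorem 1) we deduce that the values in question have dimension at most $\rho$ (Theorem 2). In particular, they are countable for nonfractional programs. For local efficiency the bound is attained for every choice of cones and denominators, provided each variable has at least $k-1$ components (Theorem 3).

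Theorem 4 measures the effect of a loss of rank at normal interior solutions of smooth programs. Finally, under strict pseudoinvexity, the zero value assertion of [1] is proved for $\rho=0$ and refuted for every $\rho\ge1$ (Theorem 5).

Testing a vector against the values of weighted scalar games is an idea of Blackwell [3]. Lemma 1 is standard sensitivity analysis, as in Dafermos [5] and Milgrom and Segal [12]. The proof of Theorem 4 uses a second order Pareto argument of the kind found in Wan [17].

## 2. Notations and preliminaries

Let $k\ge2$ and $K=\{1,\dots,k\}$, and let $e$ denote a vector of ones. For vectors, $a<b$ means strict inequality in every component. Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones with nonempty interiors, contained in open sets $S_1$ and $S_2$. We write $C=C_1\times C_2$ and $z=(x,y)$. The polar of a cone $Q$ is $Q^*=\{p\mid p^Tq\le0 \text{ for all } q\in Q\}$.

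The functions $f_i,g_i:S_1\times S_2\to R$, $i\in K$, are of class $C^2$, and $g_i>0$. No sign is imposed on $f_i$. For $\lambda,r\in R^k$ put
$$h(z,r)=\big(f_i(z)-r_ig_i(z)\big)_{i\in K},\qquad L(z,\lambda,r)=\lambda^Th(z,r).$$
The Jacobians of $h$ with respect to $x$, $y$ and $z$ are denoted by $h_x$, $h_y$ and $h_z$. Each has $k$ rows, and $\nabla_yL=h_y^T\lambda$.

**Definition 1.** Let $\Gamma(z)$ be the matrix with rows $\nabla\log(g_i/g_k)(z)^T$, $i<k$. The *denominator rank* is
$$\rho=\max_{z\in C}\ \operatorname{rank}\Gamma(z).$$

Thus $0\le\rho\le k-1$, and $\rho=0$ exactly when the denominators are proportional on $C$. If they span a space of dimension $d$, then $\rho\le d-1$.

**Definition 2.** A feasible point of a vector minimization problem, with value $\bar r$, is *weakly efficient* if no feasible point has a value $r<\bar r$. It is *locally weakly efficient* if this holds within some neighbourhood of the point. For maximization the inequality is reversed.

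Besides Rademacher's theorem and invariance of domain, we use the following form of Sard's theorem.

**Proposition 1** [9, Theorem 3.4.3]. *Under a $C^\infty$ map from an open subset of a Euclidean space into $R^k$, the image of the set of points where the Jacobian has rank at most $j$ has Hausdorff dimension at most $j$.*

## 3. Symmetric duality with free weights

The programs of [1], in parametric form, are the following.

**(FP)** Minimize $r$ subject to
$$h(x,y,r)=0,\quad \nabla_yL(x,y,\lambda,r)\in C_2^*,\quad y^T\nabla_yL(x,y,\lambda,r)\ge0,\quad \lambda>0,\quad x\in C_1.$$

**(FD)** Maximize $s$ subject to
$$h(u,v,s)=0,\quad -\nabla_xL(u,v,\lambda,s)\in C_1^*,\quad u^T\nabla_xL(u,v,\lambda,s)\le0,\quad \lambda>0,\quad v\in C_2.$$

**Remark 1.** Here $\lambda$ is a variable of each program. The nonparametric form in [1] differs only by the substitution $\lambda_i\mapsto\lambda_ig_i$, which affects none of the efficiency notions below. As in the proof of strong duality in [1], $y$ ranges over $S_2$ in (FP), and $u$ ranges over $S_1$ in (FD). Interchanging the two variables and the two cones, and changing the sign of $f$, turns (FD) into a program of the form (FP) with value $-s$. We refer to this as *symmetry*.

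A point $(z,\lambda,r)$ feasible for both programs is called a *joint feasible solution*. With $F=(\nabla_xL,-\nabla_yL)$, this means that $\lambda>0$, $h(z,r)=0$ and
$$z\in C,\qquad -F(z,\lambda,r)\in C^*,\qquad z^TF(z,\lambda,r)=0. \tag{1}$$
Condition (1) implies $x^T\nabla_xL=y^T\nabla_yL=0$. It also implies $\nabla_yL=0$ when $y\in\operatorname{int}C_2$, and similarly for $x$. A joint feasible solution that is locally weakly efficient for both programs is called a *joint local solution*. Every joint weakly efficient solution is of this kind.

**Definition 3.** A joint feasible solution is *definite* if, at that point,

(A) $\nabla_{xx}L$ is positive definite and $\nabla_{yy}L$ is negative definite.

It is *regular* if, in addition,

(B1) $\operatorname{rank}h_x=k$, or $\operatorname{rank}h_x=k-1$ and $x\in\operatorname{int}C_1$;

(B2) $\operatorname{rank}h_y=k$, or $\operatorname{rank}h_y=k-1$ and $y\in\operatorname{int}C_2$.

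We denote by $V$ the set of values $r$ of the regular joint local solutions.

**Remark 2.** Rank $k$ is the linear independence hypothesis of [1, Theorems 2 and 3]. At an interior point it is impossible, and $k-1$ is the largest rank available. Either sign of definiteness is allowed in [1]. However, under the pseudoinvexity assumed there, $y$ maximizes $L(x,\cdot,\lambda,r)$ on $C_2$, so $y^T(\nabla_{yy}L)y\le0$. Likewise $x^T(\nabla_{xx}L)x\ge0$. The signs in (A) are then forced whenever $x\ne0$ and $y\neq0$. No global convexity or invexity is assumed in this section.

**Lemma 1.** *Let $(\bar z,\bar\lambda,\bar r)$ be a definite joint feasible solution. There exist arbitrarily small closed balls $X,Y$ about $\bar x,\bar y$, an open ball $\Theta\subset\{(\mu,r)\mid\mu>0\}$ about $(\bar\lambda,\bar r)$, and a Lipschitz map $\hat z:\Theta\to\operatorname{int}(X\times Y)$ such that, for $\theta=(\mu,r)\in\Theta$:*

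(i) *$L(\cdot,\theta)$ satisfies (A) throughout $X\times Y$;*

(ii) *$\hat z(\theta)$ is the only solution of (1) in $X\times Y$ for the parameter $\theta$, and it is a saddle point of $L(\cdot,\theta)$ on $C\cap(X\times Y)$;*

(iii) *the saddle value $W(\theta)=L(\hat z(\theta),\theta)$ is of class $C^1$, with*
$$\nabla_\mu W=h(\hat z(\theta),r),\qquad \nabla_rW=-\big(\mu_ig_i(\hat z(\theta))\big)_{i\in K}. \tag{2}$$

*Proof.* Choose $X,Y,\Theta$ and $c>0$ so that all eigenvalues of $\nabla_{xx}L$ and $-\nabla_{yy}L$ are at least $c$ on $X\times Y\times\Theta$. The symmetric part of the Jacobian of $F$ in $z$ is $\operatorname{diag}(\nabla_{xx}L,-\nabla_{yy}L)$. Hence
$$(F(z,\theta)-F(z',\theta))^T(z-z')\ge c|z-z'|^2,\qquad z,z'\in X\times Y.$$
On the compact convex set $D=C\cap(X\times Y)$, the variational inequality
$$F(z,\theta)^T(z'-z)\ge0\quad\text{for all } z'\in D$$
therefore has exactly one solution $\hat z(\theta)$. It is a saddle point, since $L$ is convex in $x$ and concave in $y$.

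Let $z=\hat z(\theta)$ and $z'=\hat z(\theta')$. Adding their variational inequalities gives
$$c|z-z'|^2\le(F(z',\theta')-F(z',\theta))^T(z-z'),$$
so $\hat z$ is Lipschitz. Since $\hat z(\bar\lambda,\bar r)=\bar z$, we may shrink $\Theta$ so that $\hat z(\Theta)\subset\operatorname{int}(X\times Y)$. Then $\hat z(\theta)$ solves the variational inequality on all of $C$, which is equivalent to (1). Conversely, a solution of (1) in $X\times Y$ solves the inequality on $D$. This proves (i) and (ii).

For $z=(x,y)$ and $z'=(x',y')$ as above, the saddle inequalities give
$$L(x',y,\theta')-L(x',y,\theta)\le W(\theta')-W(\theta)\le L(x,y',\theta')-L(x,y',\theta).$$
Both bounds equal $\nabla_\theta L(z,\theta)^T(\theta'-\theta)+o(|\theta'-\theta|)$, and (iii) follows. $\square$

We call the open set $\operatorname{int}(X\times Y)\times\Theta$ a *chart*. Every joint feasible solution $(z,\lambda,r)$ in a chart satisfies
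$$z=\hat z(\lambda,r),\qquad W(\lambda,r)=0,\qquad\nabla_\mu W(\lambda,r)=0. \tag{3}$$
So $\lambda$ is a critical point of $W(\cdot,r)$. The type of this critical point decides efficiency.

**Theorem 1** (Efficiency criterion). *Let $(\bar z,\bar\lambda,\bar r)$ be a regular joint feasible solution lying in a chart. It is locally weakly efficient for (FP) if and only if $\bar\lambda$ is a local minimizer of $W(\cdot,\bar r)$, and for (FD) if and only if $\bar\lambda$ is a local maximizer. Hence it is a joint local solution if and only if $W(\mu,\bar r)=0$ for all $\mu$ near $\bar\lambda$.*

*Proof.* By symmetry and (3), it suffices to treat (FP).

Let $(x,y,\mu,r)$ be feasible for (FP) and close to the given point, with $r<\bar r$. Let $v$ be the second component of $\hat z(\mu,\bar r)$, and put $p=\nabla_yL(x,y,\mu,r)$. The saddle property, the inequality $r<\bar r$, concavity and feasibility give, in this order,
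$$W(\mu,\bar r)\le L(x,v,\mu,\bar r)<L(x,v,\mu,r)\le p^T(v-y)\le0 .$$
So no such point exists near the given one when $\bar\lambda$ is a local minimizer.

For the converse, put $\bar p=\nabla_yL(\bar z,\bar\lambda,\bar r)$. Consider the equations
$$h(x,y,\bar r+te)=0,\qquad\nabla_yL(x,y,\nu,\bar r+te)=p \tag{4}$$
in the unknowns $(y,\nu,t)\in R^{m+k+1}$, with parameters $(x,p)$. If $\operatorname{rank}h_y=k$, adjoin the equation $p^Ty=0$. Otherwise $\bar y$ is interior and $\bar p=0$, and we adjoin $e^T\nu=e^T\bar\lambda$. For $(x,p)=(\bar x,\bar p)$ this square system has the solution $(\bar y,\bar\lambda,0)$.

In both cases, a vector $(\dot y,\dot\nu,\dot t)$ in the kernel of its Jacobian satisfies
$$h_y\dot y=\dot t\,g,\qquad(\nabla_{yy}L)\dot y+h_y^T\dot\nu=\dot t\sum_{i\in K}\bar\lambda_i\nabla_yg_i,\qquad\bar p^T\dot y=0 .$$
Multiplying the first equation by $\bar\lambda^T$ gives $\dot t=0$, and so $h_y\dot y=0$. Multiplying the second by $\dot y^T$ and using (A) gives $\dot y=0$, and so $h_y^T\dot\nu=0$. In the first case this yields $\dot\nu=0$. In the second, $\dot\nu$ is a multiple of $\bar\lambda$ with $e^T\dot\nu=0$, and again $\dot\nu=0$. By the implicit function theorem, the system has a solution depending continuously on $(x,p)$ near $(\bar x,\bar p)$.

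Now suppose that $W(\mu,\bar r)<0$ for weights $\mu$ arbitrarily close to $\bar\lambda$. For such $\mu$ take
$$(x,v)=\hat z(\mu,\bar r),\qquad p=\nabla_yL(x,v,\mu,\bar r),$$
and let $(y,\nu,t)$ be the corresponding solution. By (1), $x\in C_1$, $p\in C_2^*$ and $p^Tv=0$. Also $p^Ty=0$: this is the adjoined equation in the first case, while in the second case $v$ is interior and $p=0$. Hence $(x,y,\nu,\bar r+te)$ is feasible for (FP), and it tends to the given point as $\mu\to\bar\lambda$. By (4) and concavity,
$$t\,\mu^Tg(x,y)=L(x,y,\mu,\bar r)\le L(x,v,\mu,\bar r)+p^T(y-v)=W(\mu,\bar r)<0 .$$
Thus $t<0$, and the given point is not locally weakly efficient for (FP). $\square$

The denominator rank enters through the next lemma.

**Lemma 2.** *Let $\hat z(\cdot,r)$ be differentiable at $\mu$. Then the Jacobian of $\nabla_rW(\cdot,r)$ at $\mu$ has rank at least $k-\rho$.*

*Proof.* Let $\nu$ lie in the kernel of this Jacobian, and let $\dot z$ be the derivative of $\hat z(\cdot,r)$ in the direction $\nu$. By (2),
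$$\nu_i/\mu_i=-(\nabla\log g_i)^T\dot z,\qquad i\in K. \tag{5}$$
Write $\Gamma=\Gamma(\hat z(\mu,r))$. If $\Gamma\dot z=0$, the right side of (5) does not depend on $i$, so $\nu$ is a multiple of $\mu$. By Lemma 1(ii), $\hat z$ is unchanged when $\mu$ is rescaled. Hence $\dot z=0$, and (5) gives $\nu=0$. The linear map $\nu\mapsto\Gamma\dot z$ therefore embeds the kernel in the range of $\Gamma$, whose dimension is at most $\rho$. $\square$

**Theorem 2** (Dimension bound). *The set $V$ is contained in a countable union of $C^1$ submanifolds of $R^k$ of dimension $\rho$. In particular, $V$ is at most countable if the denominators are proportional.*

*Proof.* Countably many charts cover the regular joint feasible solutions, so we may work in one chart. For rational vectors $\mu^1,\dots,\mu^{k-\rho}$, let $M(\mu^1,\dots,\mu^{k-\rho})$ be the set of all $r$ such that

- $(\mu^j,r)\in\Theta$ and $W(\mu^j,r)=0$ for every $j$, and
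- the vectors $\nabla_rW(\mu^j,r)$ are linearly independent.

There are countably many such sets. Each is empty or a $C^1$ submanifold of dimension $\rho$.

Let $(\bar z,\bar\lambda,\bar r)$ be a regular joint local solution in the chart. By Theorem 1, $W(\cdot,\bar r)$ vanishes on an open ball $U$ about $\bar\lambda$. By Rademacher's theorem, $\hat z(\cdot,\bar r)$ is differentiable at some point of $U$. Lemma 2 then shows that the vectors $\nabla_rW(\mu,\bar r)$, $\mu\in U$, span a space of dimension at least $k-\rho$. Choose $\mu^1,\dots,\mu^{k-\rho}\in U$ for which they are independent. By continuity the $\mu^j$ can be taken rational, and then $\bar r\in M(\mu^1,\dots,\mu^{k-\rho})$. $\square$

Unless $\rho=k-1$, therefore, $V$ has zero $(k-1)$-dimensional measure. Each program taken separately is under no such restriction.

**Example 1.** Let $k=2$, $C_1=C_2=R$, $g_1=g_2=1$, $f_1=x+2x^2-y-y^2$ and $f_2=y-x$. The joint feasible solutions have $y=2x$ with $x>-1/4$. All are regular, and their values form the curve $(-x-2x^2,x)$. The function
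$$W(\mu,r)=\frac{(\mu_1-\mu_2)^2}{8\mu_1}-\mu^Tr$$
is convex in $\mu$ and nowhere locally constant in $\mu$. So all these solutions are locally weakly efficient for (FP), and none is for (FD).

Regular solutions can exist only if $n,m\ge k-1$. Under this condition alone, the dimension in Theorem 2 cannot be lowered.

**Theorem 3** (Sharpness). *Let $n,m\ge k-1$, and let the cones and the denominators be given. There are polynomials $q_i$ of degree at most two such that, for $f_i=g_iq_i$, the set $V$ contains a nonempty submanifold of dimension $\rho$.*

*Proof.* Since rank is lower semicontinuous, there is $\bar z\in\operatorname{int}C$ at which $\Gamma=\Gamma(\bar z)$ has rank $\rho$. Near $\bar z$ the cone constraints of (FP) and (FD) reduce to $\nabla_yL=0$ and $\nabla_xL=0$. We may therefore make separate affine changes of $x$ and $y$, and we take $\bar z=0$.

For a generic linear map $T=(T_1,T_2):R^{k-1}\to R^n\times R^m$, both $T_1$ and $T_2$ are injective and $\Gamma T$ has rank $\rho$. Every square matrix becomes idempotent after right multiplication by a suitable invertible matrix. So we may assume that $\Pi=\Gamma T$ is idempotent. Then $E=\ker(I-\Pi)^T$ has dimension $\rho$.

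Choose coordinates $x=(x',x'')$ and $y=(y',y'')$, with $x',y'\in R^{k-1}$, in which $T_1w=(w,0)$ and $T_2w=(w,0)$. Put $\sigma=x'-y'$ and $w=(x'+y')/2$, and define
$$\tau=\tfrac12(|x|^2-|y|^2)-\sigma^T\Gamma z,\qquad q_i=\sigma_i\ \ (i<k),\qquad q_k=\tau-e^T\sigma .$$
In the coordinates $(\sigma,w,x'',y'')$ we have $\Gamma z=\Gamma_0\sigma+\Pi w+\Gamma_1x''+\Gamma_2y''$ for certain matrices $\Gamma_j$. Hence
$$\tau=\sigma^T(I-\Pi)w-\sigma^T\Gamma_0\sigma+\tfrac12|x''|^2-\sigma^T\Gamma_1x''-\tfrac12|y''|^2-\sigma^T\Gamma_2y''.$$

For $\sigma\in E$ and $w\in R^{k-1}$, let $z_{\sigma,w}$ be the point with $x''=\Gamma_1^T\sigma$ and $y''=-\Gamma_2^T\sigma$. There the derivatives of $\tau$ with respect to $w,x'',y''$ vanish, and $r(\sigma)=q(z_{\sigma,w})$ does not depend on $w$. Define $\lambda(\sigma,w)$ by evaluating
$$\lambda_i=\frac{1-\partial\tau/\partial\sigma_i}{g_i}\quad(i<k),\qquad\lambda_k=\frac1{g_k}$$
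at $z_{\sigma,w}$. Then $\nabla_zL=\sum_i\lambda_ig_i\nabla q_i=0$. So
$$\big(z_{\sigma,w},\ \lambda(\sigma,w),\ r(\sigma)\big) \tag{6}$$
is a joint feasible solution for all small $\sigma\in E$ and $w$.

At $\sigma=w=0$ we have $r=0$ and
$$L(z,\lambda(0,0),0)=\sum_{i\in K}q_i(z)\frac{g_i(z)}{g_i(0)}=\tau+\sigma^T\Gamma z+O(|z|^3)=\tfrac12(|x|^2-|y|^2)+O(|z|^3).$$
Thus (A) holds there. The first $k-1$ rows of $h_x$, and those of $h_y$, are independent at every point (6). So, for small $\sigma$ and $w$, the points (6) are regular and lie in one chart.

Fix a small $\sigma\in E$. For $(w,c)$ near $(0,1)$, Lemma 1(ii) gives
$$\hat z(c\lambda(\sigma,w),r(\sigma))=z_{\sigma,w},\qquad W(c\lambda(\sigma,w),r(\sigma))=0 .$$
By the first equation, the continuous map $(w,c)\mapsto c\lambda(\sigma,w)\in R^k$ is injective. By invariance of domain its image is open. The second equation and Theorem 1 now give $r(\sigma)\in V$. The first $k-1$ components of $r(\sigma)$ are those of $\sigma$, so these values form a submanifold of dimension $\rho$. $\square$

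We next relax (B1) and (B2). Call a definite joint feasible solution with $z\in\operatorname{int}C$ *normal* if $\operatorname{rank}h_z=k-1$. This says that $z$ determines $\lambda$ up to a scalar. The *defect* of such a solution is
$$2(k-1)-\operatorname{rank}h_x-\operatorname{rank}h_y .$$
The regular solutions in $\operatorname{int}C$ are exactly the normal ones of defect zero.

**Theorem 4** (Rank deficient solutions). *Let $f$ and $g$ be of class $C^\infty$, and let $\delta\ge0$ be an integer. The values of the normal joint local solutions of defect at most $\delta$ form a set of Hausdorff dimension at most $\rho+\delta$.*

*Proof.* Let $(\bar z,\bar\lambda,\bar r)$ be such a solution, lying in a chart with $X\times Y\subset\operatorname{int}C$. Write $H=\nabla_{zz}L$ and $J=h_z$. For $d=(d_1,d_2)\ne0$,
$$(d_1,-d_2)^THd=d_1^T(\nabla_{xx}L)d_1-d_2^T(\nabla_{yy}L)d_2>0. \tag{7}$$
So $H$ is invertible throughout the chart. As $\hat z$ solves $\nabla_zL=0$, both $\hat z$ and $W$ are of class $C^\infty$. The map $G=\nabla_\mu W$ satisfies $D_\mu G=-JH^{-1}J^T$. We first show that, at the given solution,
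$$\operatorname{rank}D_\mu G\le\delta. \tag{8}$$

Let $Z=\ker J$ and $Z_1=\ker h_x\times\ker h_y\subseteq Z$. By (7), the form $H$ is nondegenerate on $Z_1$. Hence $Z=Z_0\oplus Z_1$, where $Z_0=\{d\in Z\mid Hd\perp Z_1\}$, and
$$\dim Z_0=\operatorname{rank}h_x+\operatorname{rank}h_y-(k-1)\ge k-1-\delta .$$

Consider (4) with $p=0$, now as a system in $(z,\nu,t)$. Its Jacobian at $(\bar z,\bar\lambda,0)$ is surjective. To see this, let $(\alpha,\beta)\in R^k\times R^m$ annihilate all its columns. The $\nu$-columns give $h_y\beta=0$. The $y$-columns give $h_y^T\alpha+(\nabla_{yy}L)\beta=0$, so $\beta=0$ by (A). The $z$-columns then give $J^T\alpha=0$, so $\alpha$ is a multiple of $\bar\lambda$. The $t$-column gives $\alpha^Tg=0$, so $\alpha=0$. The nearby solutions of the system thus form a manifold, and each yields a feasible point $(z,\nu,\bar r+te)$ of (FP).

Let $d\in Z_0$. The $y$-block of $Hd$ is orthogonal to $\ker h_y$, so it equals $-h_y^T\dot\nu$ for some $\dot\nu$. Then $(d,\dot\nu,0)$ is tangent to the manifold. Along a curve with this initial velocity,
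$$t(\varepsilon)\,\bar\lambda^Tg(z(\varepsilon))=L(z(\varepsilon),\bar\lambda,\bar r)=\tfrac12\varepsilon^2d^THd+o(\varepsilon^2).$$
Local weak efficiency for (FP) forces $d^THd\ge0$. By symmetry, that for (FD) forces $d^THd\le0$.

By polarization and the definition of $Z_0$, we get $Hd\perp Z$ for all $d\in Z_0$. So $Z_0$ lies in the range of $H^{-1}J^T$, which has dimension $k-1$. Since $J$ vanishes on $Z_0$, (8) follows.

The matrix $D_rG$ is the transpose of the Jacobian in Lemma 2, so its rank is at least $k-\rho$. Select $k-\rho$ components $G'$ of $G$, and split $r=(r',r'')$ with $r''\in R^\rho$, so that $D_{r'}G'$ is invertible. Near $(\bar\lambda,\bar r)$ the equation $G'=0$ is solved by a $C^\infty$ function $r'=\psi(\mu,r'')$, with
$$D_\mu\psi=-(D_{r'}G')^{-1}D_\mu G'.$$
By (3) and (8), every nearby solution of the kind considered lies on this graph, at a point where the map $(\mu,r'')\mapsto(\psi(\mu,r''),r'')$ has rank at most $\rho+\delta$. By Proposition 1, their values have dimension at most $\rho+\delta$. Countably many such neighbourhoods cover all the solutions in question. $\square$

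The next example attains this bound with convex-concave quadratic numerators, affine denominators and global efficiency.

**Example 2.** Let $\rho+\delta\le k-1$, $n=k-1$ and $m=n-\delta$. Take $C_1=R^n_+$, $C_2=R^m_+$, $S_1=(-\frac12,\infty)^n$ and $S_2=(-\frac12,\infty)^m$. Set $y_j=0$ for $j>m$, and put $\sigma_j=x_j-y_j$. Define
$$f_j=\sigma_j(1+x_j+y_j)\quad(j<k),\qquad f_k=-\sum_{j<k}\sigma_j .$$
Let $g_j=1+x_j+y_j$ for $j\le\rho$, and $g_j=1$ otherwise. The denominator rank is $\rho$, and (A) holds everywhere.

Every interior point with $x_j=y_j$ for $\rho<j\le m$ is joint feasible, with weights
$$\lambda_j=\frac1{1+x_j+y_j}\ \ (j\le m),\qquad\lambda_j=\frac1{1+2x_j}\ \ (m<j<k),\qquad\lambda_k=1 .$$
It is normal with defect $\delta$. On passing from it to any other point of $S_1\times S_2$, the change in $f_j/g_j$ has the same sign as the change in $\sigma_j$, for each $j<k$. Since $f_k/g_k=-\sum_j\sigma_j$, the $k$ objectives cannot all decrease or all increase. These points are therefore weakly efficient for both programs. Their values form a manifold of dimension $\rho+\delta$.

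For $\delta=k-1$ the variable $y$ is absent, and the pair is a convex program with its ordinary Mond-Weir dual. In particular, the rank conditions cannot be dropped from Theorem 2.

## 4. Self duality

Let $C_1=C_2$ and $S_1=S_2$, and suppose that
$$f_i(x,y)=-f_i(y,x),\qquad g_i(x,y)=g_i(y,x),\qquad i\in K .$$
We call the pair *self dual* in this case. The standing assumption $f_i\ge0$ of [1] has to be set aside here, since it would force $f=0$.

We have $L(x,y,\lambda,r)=-L(y,x,\lambda,-r)$. So $(x,y,\lambda,r)$ is feasible for (FP) exactly when $(y,x,\lambda,-r)$ is feasible for (FD). In [1], strict pseudoinvexity is used to obtain the following property (inequality (12) there).

(H) If $(x,y,\lambda,r)$ is feasible for (FP), then $L(x,v,\lambda,r)<0$ for all $v\in C_2$ with $v\ne y$.

For a self dual pair, (H) implies its counterpart for (FD).

Theorem 4 of [1] asserts that joint weakly efficient solutions have value zero. Its proof equates the values of two such solutions. Whether the assertion holds depends on the denominators.

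**Theorem 5** (Self duality).

(i) *Let a self dual pair satisfy (H), and let the functions $x\mapsto g_i(x,x)$ be proportional on $C_1$, as they are when $\rho=0$. Then every joint feasible solution has $x=y$ and $r=0$, and is weakly efficient for both programs.*

(ii) *For every $k\ge2$ and $1\le\rho\le k-1$, there is a real analytic self dual pair of denominator rank $\rho$ that satisfies (H) and has the following properties. Every joint feasible solution is definite, has $\operatorname{rank}h_x=\operatorname{rank}h_y=k$, and is weakly efficient for both programs. The values of these solutions fill a linear subspace of dimension $\rho$.*

*Proof* (i). If $(x,y,\lambda,r)$ is joint feasible, so is $(y,x,\lambda,-r)$. Suppose $x\ne y$. Apply (H) to the first point with $v=x$ and to the second with $v=y$. As $f$ vanishes on the diagonal,
$$\sum_{i\in K}\lambda_ir_ig_i(x,x)>0>\sum_{i\in K}\lambda_ir_ig_i(y,y).$$
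This is impossible, because $g(y,y)$ is a positive multiple of $g(x,x)$. Hence $x=y$ and $r=0$.

For any feasible point $(x,y,\lambda,r)$ of (FP), we have $\sum_i\lambda_ir_ig_i(x,x)\ge0$. This follows from (H) if $x\ne y$, and from $r=0$ otherwise. So no feasible value of (FP) is $<0$. By self duality, no feasible value of (FD) is $>0$.

(ii). Take $S_1=S_2=R^k$ and $C_1=C_2=R^{k-1}\times R_+$. Put $f_i=g_iq_i$, where
$$\begin{aligned}
q_j&=x_j-y_j, & g_j&=\exp(x_j+y_j) && (j\le\rho),\\
q_j&=\exp x_j-\exp y_j, & g_j&=1 && (\rho<j<k),\\
q_k&=\exp x_k-\exp y_k-\sum_{j<k}(x_j-y_j),\quad & g_k&=1. &&
\end{aligned}$$
This pair is self dual and has denominator rank $\rho$. Wherever $h=0$, the matrices $h_x$ and $h_y$ are triangular with nonzero diagonal, so they have rank $k$.

A point with $x\in C_1$, $\lambda>0$ and $r=q(x,y)$ is feasible for (FP) exactly when
$$\lambda_j\exp(x_j+y_j)=\lambda_k\ \ (j\le\rho),\qquad\lambda_j\exp y_j=\lambda_k\ \ (\rho<j<k),\qquad y_k\le0. \tag{9}$$
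At such a point, substitution gives, for every $d\in R^k$,
$$-\frac{L(x,y+d,\lambda,r)}{\lambda_k}=\sum_{j\le\rho}d_j(\exp d_j-1)+\sum_{\rho<j<k}(\exp d_j-1-d_j)+(\exp y_k)(\exp d_k-1). \tag{10}$$
The right side has a positive definite Hessian at $d=0$. It is also positive whenever $d\ne0$ and $d_k\ge0$. Since $v_k\ge0\ge y_k$ for $v\in C_2$, property (H) follows. Self duality gives the corresponding statements for (FD), so every joint feasible solution is definite.

By (9) and its counterpart for (FD), $(x,y)$ belongs to a joint feasible solution exactly when $x_k=y_k=0$ and $x_j=y_j$ for $\rho<j<k$. The values of these solutions form the subspace
$$\Big\{\Big(\sigma_1,\dots,\sigma_\rho,0,\dots,0,-\sum_{j\le\rho}\sigma_j\Big)\ \Big|\ \sigma\in R^\rho\Big\}.$$
Let $\bar r$ be in this subspace, and suppose that a feasible point of (FP) has $q(x,y)<\bar r$. Then $x_j-y_j<\bar r_j$ for all $j<k$. Since $x_k\ge0\ge y_k$, we get $q_k>-\sum_{j<k}\bar r_j=\bar r_k$, a contradiction. This proves weak efficiency for (FP). The subspace is invariant under $r\mapsto-r$, so self duality gives weak efficiency for (FD). $\square$

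**Remark 3.** The gradient of (10) at $d=0$ is a positive multiple of the last unit vector. So, at every feasible point of (FP), $-L$ is strictly pseudoinvex in $y$ with $\xi(v,y)=v-y$. Likewise, at every feasible point of (FD), $L$ is strictly pseudoinvex in $x$ with $\eta(x,u)=x-u$. The pair in (ii) thus meets the pseudoinvexity, definiteness and independence hypotheses of [1, Theorems 1–3] at all feasible points.

A smaller counterexample, with interior solutions, is the case $k=2$, $\rho=1$, $\delta=0$ of Example 2:
$$f_1=x+x^2-y-y^2,\qquad g_1=1+x+y,\qquad f_2=y-x,\qquad g_2=1 .$$
Here every $(x,y)>0$ gives a joint weakly efficient solution, with value $(x-y,\,y-x)$.

## 5. Conclusion

With the weights free in both programs and $n,m\ge k-1$, the largest dimension that the values of regular joint local solutions can have, for given denominators, is exactly the denominator rank. A continuum of such values is therefore possible only in fractional programs with nonproportional denominators. The same feature allows self dual programs satisfying (H) to have nonzero jointly efficient values.

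Three questions remain open here. Theorem 3 gives only local efficiency for arbitrary denominators, while Example 2 and Theorem 5 give global efficiency for particular ones; we do not know whether global efficiency can always be arranged. We also do not know whether Theorem 4 has an analogue on the boundary of the cones. Lastly, we have not bounded the set of values that the two programs attain efficiently at different points.
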